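\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Min}{\mathsf{Min}}
\newcommand{\Spread}{\mathsf{Spread}}
\newcommand{\Chk}{\mathsf{Check}}

\title{\bf Finite Step Performance of First-order Methods\\
in Dimensions Far Below the Number of Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the worst case $N$-step performance of a linear first-order method on smooth, strongly convex functions of $d$ variables. Lee and Seiler expressed this performance as the value of a semidefinite program, provided that $d$ is at least $N$ plus the number of states of the method. We determine, up to logarithmic factors, the accuracy of the same program in lower dimension. The true performance lies between the value of the program for the given curvature interval and its value for an interval that is shorter by a factor $1+\eps$, where $\eps$ is of order $(d^{-1/2}+Nd^{-5/2})\log^{5/2}N$. Neither of the two terms can be improved beyond the logarithm. For fixed small $\eps$, a dimension of order $N^{2/5}\log N$ therefore suffices for every method. In dimension $N^{a}$ with $a<2/5$, even the program for the shorter interval can overestimate the true worst case by a superpolynomial factor.
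\end{abstract}

\section{Introduction}

Semidefinite programming is now a standard tool for the worst case analysis of first-order methods. The approach began with \cite{drori}, and it was made exact in \cite{thg} by means of interpolation conditions. Lee and Seiler \cite{ls} gave an exact formulation that involves only points and gradients. Their main theorem identifies the worst case $N$-step performance of a linear time-varying algorithm, on $m$-strongly convex functions with $L$-Lipschitz gradients, with the value $b_*(m,L)$ of a semidefinite program (SDP) over doubly hyperdominant matrices.

Both exactness results require the dimension $d$ to exceed the number of steps. The condition is $d\ge N+2$ in \cite{thg}, and $d\ge N+n$ in \cite{ls}, where $n$ is the number of states. In lower dimension they give only an upper bound on the true performance $b_d(m,L)$.

This paper supplies the corresponding lower bound. For every algorithm,
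\begin{align}
  \label{eq:sandwich}
  b_*(m_\eps,L_\eps)\le b_d(m,L)\le b_*(m,L)
  \quad\mbox{with}\quad
  \eps=O\!\left(\Big(\frac{1}{d^{1/2}}+\frac{N}{d^{5/2}}\Big)\log^{5/2}(N+1)\right),
\end{align}
as long as this $\eps$ is at most one. Here $[m_\eps,L_\eps]$ is the interval $[m,L]$ contracted about its midpoint by the factor $1+\eps$. We also show that the expression for $\eps$ is optimal apart from the logarithm. This holds for the performance measure of \cite{ls}, and already for ordinary fixed-step methods. Up to logarithmic factors, the dimension needed for a margin $\eps\le1/20$ is thus
\begin{align*}
  \min\big\{N,\ \eps^{-2}+(N/\eps)^{2/5}\big\}.
\end{align*}

General rank reduction theorems do not give \eqref{eq:sandwich}. The bound of Barvinok \cite{barvinok} and Pataki \cite{pataki} gives a rank of order $N$, because the formulation in \cite{thg} has about $N^2$ constraints. The Johnson--Lindenstrauss lemma \cite{jl} and its SDP version \cite{syz} preserve distances in logarithmic dimension. However, a gradient must also have zero circulation around every loop, and the error in the circulation around a long cycle of iterates can exceed the slack provided by the margin. We show that it suffices to preserve exactly the circulation along a sparse graph, and to preserve the remaining inner products approximately. The exponent $2/5$ comes from balancing these two requirements.

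The optimality proof needs a method that performs better in dimension $d$, even though the functions in that dimension come from a larger class. The main step is a sequence of gradient evaluations whose worst case output has the norm of the shortest of its inputs, and whose gain hardly changes when the class is enlarged. This allows a linear algorithm to test whether many vectors are nearly orthogonal.

The role of the dimension has been studied before for asymptotic questions and for particular methods. The O'Shea--Zames--Falb stability test is exact when all dimensions are allowed \cite{ks}, but not for scalar nonlinearities \cite{kharitenko}. Cycles of the heavy-ball method in small dimensions are constructed in \cite{lrp,gtd,fotopoulos}. Worst case functions of dimension $N-4$ for a gradient criterion of the fast gradient method are given in \cite{du}. We know of no earlier bound of the form \eqref{eq:sandwich} that holds for all algorithms with $d=o(N)$.

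The problem is stated in Section~\ref{s:problem}. Supporting lemmas are collected in Section~\ref{s:technical}, where the known ideas that they use are identified. The main results, Theorems~\ref{thm:upper} and~\ref{thm:lower}, are in Section~\ref{s:performance}.

\vspace{0.1in}
\noindent\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\otimes$ for the Kronecker product, $\e_j$ for the $j$th coordinate vector, and $\mathbb{S}^r$ for the symmetric $r\times r$ matrices. Logarithms are natural unless a base is shown. The letters $c$ and $\Gamma$ denote small and large positive absolute constants, which may differ between statements. Constants in $O(\cdot)$ are absolute.

\section{Problem Statement}
\label{s:problem}

\subsection{Terminology}

For $0<m<L<\infty$, let $S_{m,L}$ be the class of $m$-strongly convex functions with $L$-Lipschitz gradients. Let $\F_\kappa$ be the class of differentiable functions, convex or not, with $\kappa$-Lipschitz gradients. Given a margin $\eps>0$, set
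\begin{align*}
  \bar m:=\frac{L+m}{2},\qquad \omega:=\frac{L-m}{2(1+\eps)},\qquad
  m_\eps:=\bar m-\omega,\qquad L_\eps:=\bar m+\omega.
\end{align*}
We use the following standard change of variables. If $f=\frac{\bar m}{2}\|\cdot\|^2+\omega g$, then
\begin{align}
  \label{eq:shift}
  f\in S_{m,L}\iff g\in\F_{1+\eps},\qquad\qquad
  f\in S_{m_\eps,L_\eps}\iff g\in\F_1 .
\end{align}
The margin is measured relative to $L-m$. Thus $m_\eps/m$ is close to one when $\eps$ is small compared with $m/L$.

\subsection{Performance Bounds}

As in \cite{lrp,ls}, an algorithm is specified by matrices $A_k\in\R^{n\times n}$, $B_k\in\R^{n\times1}$ and $C_k\in\R^{1\times n}$. On a function $f:\R^d\to\R$ it generates the iterates
\begin{align}
  \label{eq:alg}
  x_{k+1}=(A_k\otimes I_d)x_k+(B_k\otimes I_d)u_k,\qquad
  y_k=(C_k\otimes I_d)x_k,\qquad u_k=\nabla f(y_k).
\end{align}
Each minimizer $y_*$ is assumed to have an associated state $x_*$ with $x_*=(A_k\otimes I_d)x_*$ and $y_*=(C_k\otimes I_d)x_*$ for all $k$. After a translation we may take $y_*=0$ and $x_*=0$.

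\begin{definition}
The \underline{worst case $N$-step performance in dimension $d$}, denoted $b_d(m,L)$, is the least $b$ such that $\|y_N-y_*\|\le b\|x_0-x_*\|$ for all $x_0\in\R^{nd}$ and all $f\in S_{m,L}$ on $\R^d$.
\end{definition}

An important special case is a \emph{fixed-step method}
\begin{align}
  \label{eq:fixed}
  y_k=y_0-\sum_{j<k}h_{kj}\nabla f(y_j),\qquad k=1,\ldots,N,
\end{align}
with given scalars $h_{kj}$. It takes the form \eqref{eq:alg} with one state holding $y_0$ and $N$ further states that are overwritten by $u_0,\ldots,u_{N-1}$ in turn. The initial values of the latter are never read, so $b_d(m,L)$ is the supremum of $\|y_N-y_*\|/\|y_0-y_*\|$.

To state the SDP, stack $x_0,u_0,\ldots,u_{N-1}$ into a vector $\eta$. Define $R_0$, $R_1$, $R_{2L}$ and $R_{2m}$ so that their Kronecker products with $I_d$ map $\eta$ to $x_0$, $y_N$, $(Ly_k-u_k)_{k<N}$ and $(u_k-my_k)_{k<N}$, respectively. Let $\mathcal{H}_N$ be the set of doubly hyperdominant $N\times N$ matrices, i.e.\ those with nonpositive off-diagonal entries and nonnegative row and column sums. Set
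\begin{align*}
  b_*(m,L):=\inf\big\{b\ge0:\ b^2R_0^\top R_0-R_1^\top R_1-R_{2L}^\top HR_{2m}-R_{2m}^\top H^\top R_{2L}\succeq0
  \mbox{ for some }H\in\mathcal{H}_N\big\}.
\end{align*}

\begin{theorem}[Theorem 1 in \cite{ls}]
\label{thm:ls}
For every algorithm \eqref{eq:alg}, $b_d(m,L)\le b_*(m,L)$. Equality holds if $d\ge N+n$.
\end{theorem}

A strict feasibility assumption is made in \cite{ls} so that the infimum is attained. It is not needed for the version above.\footnote{Let $d=N+n$ and $b>b_d(m,L)$. Then $b^2\|x_0\|^2-\|y_N\|^2$ is positive on the compact set of trajectories with $\|\eta\|=1$, since $x_0=0$ forces $\eta=0$. Thus the primal SDP in the proof of Lemma 5 in \cite{ls} has a positive value. Its dual is strictly feasible and so has the same value. Any dual point with a positive objective supplies a feasible $H$.} Our problem is to find the triples $(N,d,\eps)$ for which $b_*(m_\eps,L_\eps)\le b_d(m,L)$ holds for every algorithm. The same algorithm is used on both sides of this inequality.

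\section{Technical Results}
\label{s:technical}

The first three subsections show how to map interpolable data into a space of low dimension. The last two construct the algorithms used to prove optimality.

\subsection{Interpolation Conditions}

A finite set $\{(y_i,v_i)\}$ is \emph{$\F_\kappa$ interpolable} if $v_i=\nabla g(y_i)$ for some $g\in\F_\kappa$ and all $i$. A \emph{cycle} is a sequence of indices $\gamma=(i_0,\ldots,i_J=i_0)$. It is \emph{simple} if $i_0,\ldots,i_{J-1}$ are distinct. Define
\begin{align*}
  \A(\gamma):=\sum_{t<J}\big(v_{i_t}^\top y_{i_{t+1}}-v_{i_{t+1}}^\top y_{i_t}\big),\qquad
  Q_y(\gamma):=\sum_{t<J}\|y_{i_{t+1}}-y_{i_t}\|^2,
\end{align*}
and define $Q_v(\gamma)$ in the same way as $Q_y(\gamma)$.

\begin{lemma}
\label{lem:interp}
The set $\{(y_i,v_i)\}$ is $\F_\kappa$ interpolable if and only if every simple cycle satisfies
\begin{align}
  \label{eq:cycle}
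  2\A(\gamma)\le\kappa Q_y(\gamma)-\kappa^{-1}Q_v(\gamma).
\end{align}
\end{lemma}
\begin{proof}
Lemma 3.25 in \cite{taylor}, which is also Lemma 4 in \cite{ls}, states that $\{(y_i,u_i)\}$ is interpolated by the gradient of a function in $S_{m,L}$ if and only if every cycle satisfies
\begin{align*}
  \sum_{t<J}(u_{i_t}-my_{i_t})^\top\big((Ly_{i_{t+1}}-u_{i_{t+1}})-(Ly_{i_t}-u_{i_t})\big)\le0 .
\end{align*}
Take $(m,L)=(\kappa,3\kappa)$ and $u_i=v_i+2\kappa y_i$. The sum becomes $\kappa\A-\frac{\kappa^2}{2}Q_y+\frac12Q_v$, which gives \eqref{eq:cycle}. Simple cycles suffice because the edges of any cycle can be partitioned into simple cycles.
\end{proof}

\begin{lemma}
\label{lem:glue}
The following sets are $\F_1$ interpolable.
\begin{enumerate}
\item[1)] Any finite set with $\|v_i-v_j\|\le\|y_i-y_j\|$ and $v_i^\top y_j=0$ for all $i,j$.
\item[2)] The set $\bigcup_{j=0}^J\{(y+j\Lambda p,v):(y,v)\in\mathcal{D}_j\}$, where $\mathcal{D}_0,\ldots,\mathcal{D}_J$ are given $\F_1$ interpolable sets, $p\ne0$ is given, and $\Lambda$ is sufficiently large.
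\end{enumerate}
\end{lemma}
\begin{proof}
In 1), every cycle has $\A=0$ and $Q_v\le Q_y$. In 2), a cycle within one translated set satisfies \eqref{eq:cycle}. For each of the finitely many other simple cycles, $Q_y$ grows quadratically in $\Lambda$, while $\A$ is affine in $\Lambda$ and $Q_v$ is constant.
\end{proof}

\subsection{Rank Reduction}

We need a linear map that preserves some quadratic expressions exactly, as in \cite{barvinok,pataki}, and many norms approximately, as in \cite{jl,syz}. It is obtained by halving the rank repeatedly. The argument is modeled on partial coloring in discrepancy theory \cite{lm}. Rank reduction is also the viewpoint of the sharp Johnson--Lindenstrauss bound in \cite{jain}.

\begin{lemma}
\label{lem:rank}
Let $W_1,\ldots,W_K\in\mathbb{S}^D$ and nonzero $z_1,\ldots,z_J\in\R^D$ be given. Assume $d^2\ge16(K+1)$ and $300\sqrt{\log(2J)/d}\le\delta\le1$. Then there is a $P\in\R^{d\times D}$ such that $E:=P^\top P-I$ satisfies
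\begin{align*}
  \Tr(W_kE)=0\ \mbox{ for all }k,\qquad |z_j^\top Ez_j|\le\delta\|z_j\|^2\ \mbox{ for all }j .
\end{align*}
\end{lemma}
\begin{proof}
We first describe one step, starting from a dimension $r>d$. Normalize the $z_j$ to unit length, and set $\beta:=\sqrt{r\log(2J)}/20$. Let $G$ maximize
\begin{align*}
  \Phi(G):=\Tr(G^2)-\frac{\Tr(G^3)}{100}
  -\frac{r^2}{16\beta^2}\log\Big(\frac1J\sum_{j}\cosh\big(\beta z_j^\top(G-I)z_j\big)\Big)
\end{align*}
over the compact set defined by $G\succeq0$, $\Tr(G)=r$, and $\Tr(W_k(G-I))=0$ for all $k$.

Suppose that $G$ has rank greater than $r/2$. Let $V$ be the space of symmetric matrices $X$ whose range lies in that of $G$ and which satisfy $\Tr(X)=\Tr(W_kX)=0$ for all $k$. Then
\begin{align*}
  \dim V>r^2/8-(K+1)\ge r^2/16,
\end{align*}
and $G+tX$ is feasible for $X\in V$ and small $|t|$. Let $\{X_a\}$ be an orthonormal basis of $V$. The squares of the elements of any orthonormal basis of $\mathbb{S}^r$ sum to $\frac{r+1}{2}I$, so $\sum_aX_a^2\preceq rI$. Bessel's inequality gives $\sum_a(z_j^\top X_az_j)^2\le1$. The second derivative of the logarithm in direction $X$ is at most $\beta^2\sum_j\pi_j(z_j^\top Xz_j)^2$, where $\pi$ is the probability vector proportional to the hyperbolic cosines. Therefore
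\begin{align*}
  \sum_a\frac{d^2}{dt^2}\Phi(G+tX_a)\Big|_{t=0}\ \ge\ 2\dim V-\frac{6r^2}{100}-\frac{r^2}{16}\ >\ 0 .
\end{align*}
This contradicts maximality. Hence $G$ has rank at most $r/2$.

Since $t^2-t^3/100\le25t$ for $t\ge0$, the first two terms of $\Phi(G)$ total at most $25r$. Also, $\Phi(G)\ge\Phi(I)\ge0$ and $\cosh t\ge e^{|t|}/2$. It follows that
\begin{align}
  \label{eq:onestep}
  |z_j^\top(G-I)z_j|\le\frac{\log(2J)}{\beta}+\frac{400\beta}{r}=40\sqrt{\frac{\log(2J)}{r}} .
\end{align}

Factor $G=P_1^\top P_1$, where $P_1$ has at most $r/2$ rows. Replace $z_j$ by $P_1z_j$ and $W_k$ by $P_1W_kP_1^\top$, which has the same trace as $W_k$. Start from $r=D$ and repeat until the dimension is at most $d$. Let $P$ be the product of the factors, padded with zero rows. The errors \eqref{eq:onestep} sum to at most $40(1-2^{-1/2})^{-1}\sqrt{\log(2J)/d}\le\delta/2$. Thus $\|Pz_j\|^2/\|z_j\|^2$ lies between $1-\delta/2$ and $e^{\delta/2}\le1+\delta$.
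\end{proof}

\subsection{Reduction of the Cycle Constraints}

If inner products are preserved with relative accuracy $\delta$, then the error in $\A(\gamma)$ is at most $\delta$ times the squared length of $\gamma$. The slack gained in \eqref{eq:cycle} by increasing $\kappa$ is only proportional to the sum of the squared edge lengths. The next lemma bridges this difference at the cost of a few exact constraints. It uses a greedy spanner \cite{althofer} on a density net, a construction taken from \cite{cdg}.

For a function $\phi$ of two indices, let $\phi(\gamma):=\sum_t\phi(i_t,i_{t+1})$. For a metric $\rho$, let $\len(\gamma):=\sum_t\rho(i_t,i_{t+1})$ and $Q(\gamma):=\sum_t\rho(i_t,i_{t+1})^2$.

\begin{lemma}
\label{lem:graph}
Let $\rho$ be a metric on $R\ge2$ points, let $1\le M\le R$ be an integer, and set $\tau:=2\lceil\log_2R\rceil$. There is a set $\mathcal{E}$ of at most $2R/M$ pairs with the following property. If $\phi$ is antisymmetric, vanishes on $\mathcal{E}$, and satisfies $|\phi(\gamma)|\le\delta\,\len(\gamma)^2$ for every cycle, then every simple cycle satisfies
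\begin{align*}
  |\phi(\gamma)|\le50(1+\tau)^2M\delta\,Q(\gamma).
\end{align*}
\end{lemma}
\begin{proof}
Let $\mathcal{B}_i$ consist of $M$ points nearest to $i$, including $i$, and let $r_i$ be the largest distance from $i$ to a point of $\mathcal{B}_i$. Scan the points in order of increasing $r_i$, and select $i$ if $\mathcal{B}_i$ is disjoint from the sets of all points selected earlier. The selected set $\mathcal{S}$ has at most $R/M$ elements. Each $i$ has a point $\pi(i)\in\mathcal{S}$ with $\rho(i,\pi(i))\le2r_i$.

Next scan the pairs of points of $\mathcal{S}$ in order of increasing distance. Add $\{i,j\}$ to $\mathcal{E}$ unless the edges already added contain a path from $i$ to $j$ of length at most $\tau\rho(i,j)$. In the final graph every pair is joined by such a path. The graph has no circuit with at most $\tau$ edges, since the last edge of that circuit would have been rejected. If it had more than $2|\mathcal{S}|$ edges, it would contain a subgraph of minimum degree at least three. More than $R$ non-backtracking walks with $\tau/2$ edges would leave a vertex of that subgraph. Two of them would end at the same point and produce a forbidden circuit. Hence $|\mathcal{E}|\le2R/M$.

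Let $\gamma$ be simple. If it has at most $2M$ edges, then $\len(\gamma)^2\le2MQ(\gamma)$ and the claim follows. Otherwise, split it into consecutive arcs, each with between $M$ and $2M$ edges. Let arc $s$ run from $j_s$ to $j_{s+1}$ and have length $\lambda_s$. By the Cauchy--Schwarz inequality, $\sum_s\lambda_s^2\le2MQ(\gamma)$. Each arc contains at least $M$ distinct points, so $r_{j_s}$ and $r_{j_{s+1}}$ are at most $\lambda_s$. In particular, $\rho(\pi(j_s),\pi(j_{s+1}))\le5\lambda_s$.

Close arc $s$ into a cycle $\gamma_s$ by stepping from $j_{s+1}$ to $\pi(j_{s+1})$, following a shortest path in $\mathcal{E}$ to $\pi(j_s)$, and stepping to $j_s$. Then $\len(\gamma_s)\le5(1+\tau)\lambda_s$. In the sum $\sum_s\phi(\gamma_s)$, the edges in $\mathcal{E}$ contribute nothing, and the steps to and from $\mathcal{S}$ cancel. Therefore
\begin{align*}
  |\phi(\gamma)|=\Big|\sum_s\phi(\gamma_s)\Big|\le25(1+\tau)^2\delta\sum_s\lambda_s^2\le50(1+\tau)^2M\delta\,Q(\gamma),
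\end{align*}
as claimed.
\end{proof}

These lemmas combine to give a dimension reduction result for gradients.

\begin{lemma}
\label{lem:compress}
Let $\{(y_i,v_i)\}\subset\R^D\times\R^D$ be an $\F_1$ interpolable set of at most $R$ pairs, where $R\ge2$, and let $W_1,W_2\in\mathbb{S}^D$. Assume
\begin{align}
  \label{eq:compress}
  \Gamma\,(d^{-1/2}+Rd^{-5/2})\log^{5/2}R\le\eps\le1 .
\end{align}
Then there is a $P\in\R^{d\times D}$ such that $\{(Py_i,Pv_i)\}$ is $\F_{1+\eps}$ interpolable and $\Tr(PW_kP^\top)=\Tr(W_k)$ for $k=1,2$.
\end{lemma}
\begin{proof}
After deleting repetitions and adding points from the graph of the interpolating gradient, we may assume that there are exactly $R$ distinct points $y_i$. For large $\Gamma$, \eqref{eq:compress} implies $d\ge10$. Set
\begin{align*}
  M:=\lceil64R/d^2\rceil,\qquad \delta:=300\sqrt{\log(4R^4)/d},
\end{align*}
and take $\mathcal{E}$ and $\tau$ from Lemma~\ref{lem:graph} for the metric $\rho(i,j)=\|y_i-y_j\|$. For large $\Gamma$, \eqref{eq:compress} also implies
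\begin{align}
  \label{eq:budget}
  \big(100(1+\tau)^2M+3\big)\delta\le\eps .
\end{align}

We now apply Lemma~\ref{lem:rank}. The exact constraints are given by $W_1$, $W_2$, and the symmetric parts of $y_jv_i^\top-y_iv_j^\top$ for $\{i,j\}\in\mathcal{E}$. Their number $K$ is at most $d^2/32+2$, so $16(K+1)\le d^2$. For the approximate constraints, normalize all nonzero differences $y_i-y_j$ and $v_i-v_j$ with $i<j$. Take as the vectors $z_j$ all nonzero sums and differences of two such unit vectors, possibly equal. There are at most $2R^4$ of them. By polarization, $E=P^\top P-I$ satisfies
\begin{align}
  \label{eq:polar}
  |z^\top Ez'|\le\delta\|z\|\|z'\|
\end{align}
whenever each of $z,z'$ has the form $y_i-y_j$ or $v_i-v_j$.

The function $\phi(i,j):=v_i^\top Ey_j-v_j^\top Ey_i$ is antisymmetric and vanishes on $\mathcal{E}$. For any cycle, telescoping gives
\begin{align*}
  \phi(\gamma)=\sum_t\big((v_{i_t}-v_{i_0})+(v_{i_{t+1}}-v_{i_0})\big)^\top E\,(y_{i_{t+1}}-y_{i_t}).
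\end{align*}
Since $\|v_{i_t}-v_{i_0}\|\le\|y_{i_t}-y_{i_0}\|\le\len(\gamma)/2$, \eqref{eq:polar} yields $|\phi(\gamma)|\le\delta\,\len(\gamma)^2$. Thus Lemma~\ref{lem:graph} applies to $\phi$.

Fix a simple cycle, and use primes for quantities computed from $\{(Py_i,Pv_i)\}$. Then $\A'=\A+\phi$, $Q_y'\ge(1-\delta)Q_y$, and $Q_v'\le Q_v+\delta Q_y$. Lemma~\ref{lem:interp}, Lemma~\ref{lem:graph} and \eqref{eq:budget} give
\begin{align*}
  2\A'\le Q_y-Q_v+(\eps-3\delta)Q_y\le(1+\eps)Q_y'-(1+\eps)^{-1}Q_v' .
\end{align*}
By Lemma~\ref{lem:interp}, the new data is $\F_{1+\eps}$ interpolable.
\end{proof}

\subsection{Construction of a Minimum of Norms}
\label{ss:min}

In this subsection and the next, $0<\eps\le1/20$ and $\sigma:=1/10$.

\begin{definition}
A \underline{routine} receives input vectors and has access to finitely many functions $g_j$, called its \underline{oracles}. A \underline{query} to $g_j$ at $z$ returns $\nabla g_j(z)-\nabla g_j(0)$. The order of the queries is fixed. Each query point and each output is a linear combination, with fixed scalar coefficients, of the inputs and the earlier answers.
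\end{definition}

A routine can be run in any dimension. Section~\ref{ss:sharp} shows how a fixed-step method can simulate all of its oracles with a single function.

The starting point is the vector
\begin{align}
  \label{eq:w0}
  w_0:=\tfrac12\big(\nabla g(a)+\nabla g(a')-\nabla g(0)-\nabla g(a+a')\big).
\end{align}
Its terms can be paired in two ways, so $\|w_0\|\le(1+\eps)\min\{\|a\|,\|a'\|\}$ for $g\in\F_{1+\eps}$. We will reduce the factor $1+\eps$ to $1+\eps/M$ with $O(M)$ queries, without reducing the output that oracles in $\F_1$ can produce from inputs of equal norm.

The first lemma recovers a function value from the gradients along a descent path. The one-step inequality \eqref{eq:decrease} in its proof is a known refinement of the descent lemma; see \cite{tv,rgp}.

\begin{lemma}
\label{lem:descent}
For each integer $M\ge1$ there is a routine with one oracle $h$, input $z$, output $\hat z$, and $M+1$ queries, with the following property. If $h\in S_{\sigma-\eps,3}$, $h(0)=0$ and $\nabla h(0)=0$, then
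\begin{align*}
  \frac\sigma2\|\hat z\|^2\le h(z)+\frac{3600\,\eps}{M}\|z\|^2 .
\end{align*}
If in addition $\nabla h(tz)=\sigma tz$ for all $t\in[0,1]$, then $\hat z=z$.
\end{lemma}
\begin{proof}
Set $z_0:=z$ and $p_t:=\nabla h(z_t)$, and for $0\le t<M$ let
\begin{align*}
  z_{t+1}:=z_t-\theta_tp_t,\qquad \theta_t:=\frac{20}{M-t+60}.
\end{align*}
Write $\mu:=\sigma-\eps\ge1/20$. Since $\theta_t\le1/3$, we have $\|z_{t+1}\|\le(1-\mu\theta_t)\|z_t\|$, and hence $\|z_t\|\le\frac{M-t+60}{M+60}\|z\|$. As $\|p_{t+1}\|\le3\|z_t\|$, it follows that
\begin{align}
  \label{eq:small}
  \theta_t\|p_{t+1}\|\le\frac{60\|z\|}{M+60},\qquad \|z_M\|\le\frac{60\|z\|}{M+60}.
\end{align}
The function $h-\frac\mu2\|\cdot\|^2$ is convex, and its gradient has Lipschitz constant at most $(1-\mu\theta_t)/\theta_t$. The standard lower bound for smooth convex functions gives
\begin{align}
  h(z_t)-h(z_{t+1})
  &\ge\theta_tp_{t+1}^\top p_t+\frac{\mu\theta_t^2}{2}\|p_t\|^2
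    +\frac{\theta_t}{2(1-\mu\theta_t)}\big\|(1-\mu\theta_t)p_t-p_{t+1}\big\|^2\nonumber\\
  &=\frac{\theta_t}{2}\|p_t\|^2+\frac{\theta_t}{2(1-\mu\theta_t)}\|p_{t+1}\|^2 .
  \label{eq:decrease}
\end{align}
Replacing $\mu$ by $\sigma$ increases the last coefficient by at most $\eps\theta_t^2$. Let $\{q_j\}$ be the list of vectors
\begin{align*}
  \sqrt{\frac{\theta_t}{2}}\,p_t,\quad\sqrt{\frac{\theta_t}{2(1-\sigma\theta_t)}}\,p_{t+1}\quad(0\le t<M),
  \qquad\mbox{and}\qquad\sqrt{\frac\sigma2}\,z_M .
\end{align*}
Sum \eqref{eq:decrease} over $t$, add $h(z_M)\ge\frac\mu2\|z_M\|^2$, and use \eqref{eq:small}. This gives
\begin{align*}
  \sum_j\|q_j\|^2\le h(z)+\frac{3600\,\eps(M+1)}{(M+60)^2}\|z\|^2\le h(z)+\frac{3600\,\eps}{M}\|z\|^2 .
\end{align*}

For the function $\frac\sigma2\|\cdot\|^2$ we have $q_j=\alpha_jz$ with fixed scalars $\alpha_j$. For this function \eqref{eq:decrease} is an equality when $\mu$ is replaced by $\sigma$, so $\sum_j\alpha_j^2=\sigma/2$. Define $\hat z:=\frac2\sigma\sum_j\alpha_jq_j$. The Cauchy--Schwarz inequality gives $\frac\sigma2\|\hat z\|^2\le\sum_j\|q_j\|^2$, which proves the bound. Under the additional hypothesis the iterates and gradients agree with those for $\frac\sigma2\|\cdot\|^2$, so $\hat z=z$.
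\end{proof}

The next lemma is a form of the Lipschitz inequality in which $\eps$ is divided by $M$.

\begin{lemma}
\label{lem:edge}
For each integer $M\ge1$ there is a routine with one oracle $g$, inputs $(y',y'')$, outputs $(\hat y,\hat v)$, and $O(M)$ queries, with the following property. Let $y:=y''-y'$ and $v:=\nabla g(y'')-\nabla g(y')$. If $g\in\F_{1+\eps}$, then
\begin{align}
  \label{eq:edge}
  (1-\sigma)\|v\|^2+\sigma\|\hat v\|^2+\sigma\|\hat y\|^2\le(1+\sigma)\Big(1+\frac\eps M\Big)\|y\|^2 .
\end{align}
If $g\in\F_1$ and $\|v\|=\|y\|$, then $\hat y=y$ and $\hat v=v$.
\end{lemma}
\begin{proof}
Translate $g$ and subtract an affine function so that $y'=0$, $g(0)=0$ and $\nabla g(0)=0$. Define
\begin{align*}
  \xi:=\frac{y-v}{2},\qquad\psi:=\frac{y+v}{2},\qquad
  \tilde g(z):=g(y+z)-g(y)-v^\top z,\qquad q(z):=\frac{1+\sigma}{2}\|z\|^2 .
\end{align*}
Let $(h_i,z_i)$, $i=1,\ldots,4$, be the pairs
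\begin{align*}
  (q+g,\ \xi),\qquad(q-g,\ \psi),\qquad(q+\tilde g,\ -\xi),\qquad(q-\tilde g,\ -\psi).
\end{align*}
Each $h_i$ lies in $S_{\sigma-\eps,3}$ and has value and gradient zero at the origin. Its gradients can be computed from queries to $g$. Because $y-\xi=\psi$ and $y-\psi=\xi$, the values of $g$ cancel in the sum
\begin{align}
  \label{eq:four}
  \sum_{i=1}^4h_i(z_i)=(1+\sigma)\big(\|\xi\|^2+\|\psi\|^2\big)+v^\top(\xi-\psi)
  =\frac{1+\sigma}{2}\|y\|^2-\frac{1-\sigma}{2}\|v\|^2 .
\end{align}
Run the routine of Lemma~\ref{lem:descent} on each pair with parameter $20000M$, and call the outputs $\hat z_i$. Set
\begin{align*}
  \hat\xi:=\frac{\hat z_1-\hat z_3}{2},\qquad\hat\psi:=\frac{\hat z_2-\hat z_4}{2},\qquad
  \hat y:=\hat\psi+\hat\xi,\qquad\hat v:=\hat\psi-\hat\xi .
\end{align*}
Then $\|\hat y\|^2+\|\hat v\|^2\le\sum_i\|\hat z_i\|^2$, and $\sum_i\|z_i\|^2=\|y\|^2+\|v\|^2\le\frac52\|y\|^2$. Adding the four bounds from Lemma~\ref{lem:descent} and using \eqref{eq:four} proves \eqref{eq:edge}.

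Now let $g\in\F_1$ and $\|v\|=\|y\|$. The functions $h_i-\frac\sigma2\|\cdot\|^2$ are convex and nonnegative. By \eqref{eq:four}, their values at the points $z_i$ sum to $\frac12(\|y\|^2-\|v\|^2)=0$. Each of them therefore attains its minimum on the whole segment from $0$ to $z_i$. Thus $\nabla h_i(tz_i)=\sigma tz_i$ for $t\in[0,1]$, and Lemma~\ref{lem:descent} gives $\hat z_i=z_i$. It follows that $\hat y=y$ and $\hat v=v$.
\end{proof}

\begin{lemma}
\label{lem:min}
For each $K\ge1$ and each tolerance $\zeta>0$ there is a routine $\Min$ with inputs $a_1,\ldots,a_K$, output $w$, and $O(K(1+\eps/\zeta))$ queries, such that:
\begin{enumerate}
\item[1)] If all oracles are in $\F_{1+\eps}$, then $\|w\|\le\min_i\|a_i\|$.
\item[2)] If a vector $\nu$ satisfies $\nu^\top a_i=0$ and $\|\nu\|=\|a_i\|$ for all $i$, then there are oracles in $\F_1$ for which $w=e^{-\zeta}\nu$.
\end{enumerate}
\end{lemma}
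\begin{proof}
Call $(a,a',\nu)$ \emph{matched} if the three vectors have the same norm and either $\nu$ is orthogonal to $a$ and $a'$, or $a=a'=\nu$. For a matched triple there is a $g\in\F_1$ with
\begin{align}
  \label{eq:fold}
  \nabla g(0)=\nabla g(a+a')=0,\qquad\nabla g(a)=\nabla g(a')=\nu .
\end{align}
In the first case this follows from Lemma~\ref{lem:glue}. In the second, take a function of the coordinate $t$ along $\nu$ whose derivative is $\|\nu\|-\big|t-\|\nu\|\big|$.

We construct two-input routines $\mathsf{T}_k$, $k\ge0$, with two properties. For oracles in $\F_{1+\eps}$,
\begin{align}
  \label{eq:Tk}
  \|\mathsf{T}_k(a,a')\|^2\le(1+3^{1-k}\eps)\min\{\|a\|^2,\|a'\|^2\}.
\end{align}
For each matched triple, there are oracles in $\F_1$ for which $\mathsf{T}_k(a,a')=\nu$. The routine $\mathsf{T}_0$ returns $w_0$ from \eqref{eq:w0}, and it has both properties.

For $k\ge1$, compute $w_0$ with an oracle $g$. Apply Lemma~\ref{lem:edge}, with the same oracle and $M=3^k$, to the pairs $(0,a)$ and $(a',a+a')$. Both pairs have $y=a$, and half the difference of their vectors $v$ is $w_0$. Let $\hat a$ be the average of their outputs $\hat y$, and let $\hat w$ be the corresponding half difference of their outputs $\hat v$. Averaging \eqref{eq:edge} over the two pairs gives
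\begin{align}
  \label{eq:avg}
  (1-\sigma)\|w_0\|^2+\sigma\|\hat w\|^2+\sigma\|\hat a\|^2\le(1+\sigma)(1+3^{-k}\eps)\|a\|^2 .
\end{align}
Define $\hat a'$ and $\hat w'$ in the same way, still using $g$, with $a$ and $a'$ exchanged. Using new oracles in each of the two recursive calls, set
\begin{align*}
  \mathsf{T}_k(a,a'):=\frac{(1-\sigma)w_0+\sigma\,\mathsf{T}_{k-1}(\hat w,\hat w')+\sigma\,\mathsf{T}_{k-1}(\hat a,\hat a')}{1+\sigma}.
\end{align*}

Write $x:=3^{-k}\eps$. By induction, the numerator has norm at most
\begin{align*}
  (1-\sigma)\|w_0\|+\sigma\sqrt{1+9x}\,\big(\|\hat w\|+\|\hat a\|\big).
\end{align*}
The Cauchy--Schwarz inequality and \eqref{eq:avg} give
\begin{align*}
  \|\mathsf{T}_k(a,a')\|^2\le\frac{(1-\sigma)+2\sigma(1+9x)}{1+\sigma}(1+x)\|a\|^2
  =\Big(1+\frac{18}{11}x\Big)(1+x)\|a\|^2\le(1+3x)\|a\|^2 .
\end{align*}
The same bound holds with $a'$, which proves \eqref{eq:Tk}. For a matched triple, choose $g$ as in \eqref{eq:fold}. Lemma~\ref{lem:edge} gives $w_0=\hat w=\hat w'=\nu$, $\hat a=a$ and $\hat a'=a'$. The inputs of both recursive calls are therefore matched with $\nu$, and the output can be made equal to $\nu$. The number $n_k$ of queries satisfies $n_k\le2n_{k-1}+O(3^k)$, so $n_k=O(3^k)$.

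To define $\Min$, repeat some inputs so that their number is a power of two between $2$ and $2K$, and combine them along a binary tree. At level $j=0,1,\ldots$, counted from the inputs, use copies of $\mathsf{T}_k$ with separate oracles, where $k\ge0$ is the least integer with $3^{1-k}\eps\le(2/3)^{j+1}\zeta$. Multiply the output at the root by $e^{-\zeta}$. The gains in norm multiply to at most $\exp(\frac\zeta2\sum_j(2/3)^{j+1})\le e^\zeta$, which proves 1). In the setting of 2), every node can be made to return $\nu$. Finally, level $j$ has at most $K2^{-j}$ nodes, each using $O((3/2)^j(1+\eps/\zeta))$ queries. Summing over $j$ gives the stated count.
\end{proof}

\subsection{Construction of Dimension Tests}

\begin{definition}
A routine with one input $p$ and one output $w$ is a \underline{$d$-test with gap $\Delta>0$} if:
\begin{enumerate}
\item[1)] In $\R^d$, all oracles in $\F_{1+\eps}$ give $\|w\|\le e^{-\Delta}\|p\|$.
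\item[2)] In every sufficiently large dimension, for each $p$ there are oracles in $\F_1$ that give $\|w\|\ge\|p\|$.
\end{enumerate}
\end{definition}

If tests with separate oracles are connected in series, their gaps add. The classes $\F_\kappa$ are invariant under $g\mapsto s^2g(\cdot/s)$, so it suffices to verify the definition for $\|p\|=1$.

Every call to $\Min$ below uses new oracles. Given $k$, let $\Spread(p)$ be the matrix whose $k$ columns are the outputs of $k$ calls to $\Min$ with the single input $p$. For oracles in $\F_{1+\eps}$, these columns have norm at most $\|p\|$. If $F$ has $k$ orthonormal columns, all orthogonal to $p$, then suitable oracles in $\F_1$ give $\Spread(p)=e^{-\zeta}\|p\|F$.

The first test rests on the classical fact that a matrix with unit diagonal and small off-diagonal entries has large rank; see \cite{alon}. Checking all inner products at once would give a gap of order only $d^{-1/2}$. We instead check them in successive stages, and we tie each stage to earlier ones so that the vectors cannot change much without a loss in norm. The analysis uses the dyadic decomposition from the Rademacher--Menshov inequality.

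\begin{lemma}
\label{lem:test1}
For every $d\ge1$ there is a $d$-test with $O(d^2+\eps d^{5/2})$ queries and gap at least $c/\log^2(2d)$.
\end{lemma}
\begin{proof}
Let $r$ be the least positive integer such that $k:=r^44^r\ge2d$. Then $k\le128d$ and $r=O(\log(2d))$. Set
\begin{align*}
  q:=2^r,\qquad\alpha:=\frac{1}{2r},\qquad\zeta:=\frac{1}{256\sqrt k}=\frac{1}{256\,r^2q},
\end{align*}
and use the tolerance $\zeta$ in every call to $\Min$. Partition $\{1,\ldots,k\}$ into sets $I_0,\ldots,I_{q-1}$ of equal size. For a matrix $Y$ with $k$ columns, let $\Chk_\ell(Y)$ be the output of $\Min$ on the inputs
\begin{align*}
  Y\e_j\quad(1\le j\le k),\qquad\quad Y(\e_i\pm\e_j)/\sqrt2\quad(i\in I_\ell,\ j\ne i).
\end{align*}
For $\ell\ge1$, let $\ell^-$ be $\ell$ minus the largest power of two dividing $\ell$. The test computes $Y_0:=\Spread(p)$ and
\begin{align*}
  w_\ell:=\Chk_\ell(Y_\ell)\quad(0\le\ell<q),\qquad
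  Y_\ell:=(1-\alpha)\Spread(w_{\ell-1})+\alpha Y_{\ell^-}\quad(1\le\ell<q).
\end{align*}
Its output is $w:=e^{2q\zeta}w_{q-1}$. The calls to $\Min$ have $O(k^2)$ inputs in total, so the number of queries is $O(k^2(1+\eps\sqrt k))$.

\emph{Large dimension.} Let $\|p\|=1$, and choose $F$ with $k$ orthonormal columns orthogonal to $p$. By Lemma~\ref{lem:min} and induction on $\ell$, there are oracles in $\F_1$ for which $Y_\ell=\beta_\ell F$ and $w_\ell=e^{-\zeta}\beta_\ell p$, where
\begin{align*}
  \beta_0=e^{-\zeta},\qquad\beta_\ell=(1-\alpha)e^{-2\zeta}\beta_{\ell-1}+\alpha\beta_{\ell^-}.
\end{align*}
Induction gives $\beta_\ell\ge e^{-(2\ell+1)\zeta}$. Hence $\|w\|\ge1$.

\emph{Dimension $d$.} Let $\|p\|=1$, and let the oracles be in $\F_{1+\eps}$. Define
\begin{align*}
  s_0:=1,\qquad s_\ell:=(1-\alpha)\|w_{\ell-1}\|^2+\alpha s_{\ell^-},\qquad
  t_\ell:=s_\ell-\|w_\ell\|^2,\qquad t:=\sum_{\ell<q}t_\ell .
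\end{align*}
Also set $D_0:=0$ and $D_\ell:=Y_\ell-Y_{\ell^-}$. Recall that
\begin{align*}
  \|(1-\alpha)x+\alpha x'\|^2=(1-\alpha)\|x\|^2+\alpha\|x'\|^2-\alpha(1-\alpha)\|x-x'\|^2 .
\end{align*}
Together with Lemma~\ref{lem:min} and induction on $\ell$, this gives, for every $j$,
\begin{align*}
  \|w_\ell\|^2\le\|Y_\ell\e_j\|^2\le s_\ell-\frac{\alpha}{1-\alpha}\|D_\ell\e_j\|^2,\qquad s_\ell\le1 .
\end{align*}
Thus $t_\ell\ge0$. Using also the inputs $Y_\ell(\e_i\pm\e_j)/\sqrt2$ of $\Chk_\ell$, we obtain
\begin{align}
  \label{eq:control}
  \|D_\ell\|_F^2\le2rk\,t_\ell,\qquad\quad
  |(Y_\ell\e_i)^\top Y_\ell\e_j|\le t_\ell\quad(i\in I_\ell,\ j\ne i).
\end{align}

We next relate $t$ to the output. Consider a random walk that stops at $0$. From $\ell\ge1$, with probability $1-\alpha$ it moves to $\ell-1$ and collects $t_{\ell-1}$. Otherwise it jumps to $\ell^-$ and collects nothing. By the recursion for $s_\ell$, the expected total collected from $\ell$ is $1-s_\ell$. A walk started at $q-1$ misses $t_j$, $j<q-1$, only if it jumps from some $\ell$ with $\ell^-\le j<\ell$. There is at most one such $\ell$ for each of the $r$ possible values of $\ell-\ell^-$. The probability of missing $t_j$ is therefore at most $r\alpha=1/2$. Since $1-\|w_\ell\|^2=(1-s_\ell)+t_\ell$, we conclude that
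\begin{align}
  \label{eq:loss}
  \|w_\ell\|^2\ge1-t\ \mbox{ for all }\ell,\qquad\quad\|w_{q-1}\|^2\le1-t/2 .
\end{align}

It remains to bound $t$ from below. Let $\Pi$ be the orthogonal projector of $\R^k$ onto the row space of $Y_0$. Then $\Tr(\Pi)\le d$ and $Y_0(I-\Pi)=0$. Write $Z_i:=Y_\ell$ for the index $\ell$ with $i\in I_\ell$. Each $Z_i-Y_0$ is a sum of at most $r$ of the matrices $D_\ell$, with distinct indices. Hence, by \eqref{eq:control},
\begin{align*}
  \sum_i\|Z_i(I-\Pi)\e_i\|^2\le r\sum_\ell\|D_\ell(I-\Pi)\|_F^2\le2r^2kt .
\end{align*}
The absolute values of the entries of $\Pi\e_i$ sum to at most $\sqrt k$, and $\Pi_{ii}\ge0$. Thus \eqref{eq:control} also gives
\begin{align*}
  \sum_i(Z_i\e_i)^\top Z_i\Pi\e_i\le\Tr(\Pi)+\sqrt k\cdot\frac kq\,t\le\frac k2+r^2kt .
\end{align*}
Combining these two bounds with \eqref{eq:loss} and $\|Z_i\e_i\|\le1$ yields
\begin{align*}
  k(1-t)\le\sum_i\|Z_i\e_i\|^2\le\frac k2+r^2kt+k\sqrt{2r^2t}.
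\end{align*}
Therefore $\frac12\le2r^2t+\sqrt{2r^2t}$, which forces $r^2t\ge1/16$. By \eqref{eq:loss},
\begin{align*}
  \|w\|\le\exp\Big(2q\zeta-\frac{1}{64r^2}\Big)=\exp\Big(-\frac{1}{128r^2}\Big).
\end{align*}
This is the required gap.
\end{proof}

When the margin is below $d^{-1/2}$, one oracle can check all pairs at once, and far fewer queries are needed.

\begin{lemma}
\label{lem:test2}
If $\eps\le1/(500\sqrt d)$, there is a $d$-test with $O(d)$ queries and gap $1/(160\sqrt d)$.
\end{lemma}
\begin{proof}
Let $k$ be a power of two with $1600d\le k<3200d$. Let $U$ be a normalized Hadamard matrix, i.e.\ an orthogonal $k\times k$ matrix with entries $\pm k^{-1/2}$. Set $\lambda:=(2-2k^{-1/2})^{1/2}$, and use the tolerance $\zeta=\eps$. Compute $Y:=\Spread(p)$ and $Z:=YU$. Let $w_1$ be the output of $\Min$ on the columns of $Z$. With one new oracle $g$, compute
\begin{align*}
  w_2:=\frac{e^{-\eps}}{2k\lambda}\sum_{j=1}^k
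  \big(\nabla g(Z\e_j)+\nabla g(-Z\e_j)-\nabla g(Y\e_j)-\nabla g(-Y\e_j)\big).
\end{align*}
The output is $w:=e^{3\eps}\Min(w_1,w_2)$. This uses $O(k)$ queries.

\emph{Large dimension.} Let $\|p\|=1$. We can arrange $Y=e^{-\eps}F$, with $F$ as before, and $w_1=e^{-2\eps}p$. The distance between $\pm Y\e_i$ and $\pm Z\e_j$ is at least $e^{-\eps}\lambda$. By Lemma~\ref{lem:glue}, some $g\in\F_1$ has gradient $0$ at every $\pm Y\e_i$ and gradient $e^{-\eps}\lambda p$ at every $\pm Z\e_j$. Then $w_2=w_1$, and the last call to $\Min$ can be made to give $\|w\|=1$.

\emph{Dimension $d$.} Let $\|p\|=1$, so that the columns of $Y$ have norm at most one and $\|Z\|_F^2=\|Y\|_F^2\le k$. Set $s:=1/(20\sqrt d)$ and $G:=Y^\top Z$. We claim that either some column of $Z$ has squared norm less than $1-s$, or some permutation $\pi$ satisfies $\sum_i|G_{i\pi(i)}|>sk$.

Suppose that neither holds. Choose a maximal set of entries of $G$ that lie in distinct rows and columns and exceed $9s$ in absolute value. This set has at most $k/9$ elements. Set to zero the corresponding columns of $Y$ and $Z$, and call the results $\tilde Y$ and $\tilde Z$. The matrix $\tilde Y^\top\tilde Z$ has rank at most $d$ and entries bounded by $9s$. The sum of its singular values is therefore at most $9sk\sqrt d<k/2$. This sum is also at least
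\begin{align*}
  \Tr(U^\top\tilde Y^\top\tilde Z)=\|\tilde Z\|_F^2-\Tr\big(U^\top(Y-\tilde Y)^\top\tilde Z\big)
  \ge\frac{8k}{9}(1-s)-\frac k3>\frac k2 .
\end{align*}
The contradiction proves the claim.

In the first case, $\|w_1\|^2\le1-s$. In the second, pair the points $\pm Y\e_i$ with the points $\pm Z\e_{\pi(i)}$ so that paired points have inner product $|G_{i\pi(i)}|$. The mean squared distance between paired points is at most $2-2s$. Since $g\in\F_{1+\eps}$ and $k^{-1/2}\le s/2$,
\begin{align*}
  \|w_2\|^2\le\frac{2-2s}{\lambda^2}\le\frac{1-s}{1-s/2}\le1-\frac s2 .
\end{align*}
In both cases $\|w\|\le\exp(3\eps-s/4)\le\exp(-s/8)$, because $\eps\le s/25$.
\end{proof}

\section{Performance Bound}
\label{s:performance}

\subsection{Worst Case Performance}

The first main result extends Theorem~\ref{thm:ls} to dimensions below $N$. Its hypothesis does not involve $m$, $L$, the number of states, or the coefficients of the algorithm.

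\begin{theorem}
\label{thm:upper}
There is an absolute constant $\Gamma$ such that, if $N\ge1$ and
\begin{align*}
  \Gamma\Big(\frac{1}{d^{1/2}}+\frac{N}{d^{5/2}}\Big)\log^{5/2}(N+1)\le\eps\le1,
\end{align*}
then every $N$-step algorithm \eqref{eq:alg} satisfies, for all $0<m<L<\infty$,
\begin{align*}
  b_*(m_\eps,L_\eps)\le b_d(m,L)\le b_*(m,L).
\end{align*}
\end{theorem}
\begin{proof}
The second inequality is part of Theorem~\ref{thm:ls}. For the first, let $D:=N+n$. Consider any trajectory with $x_0\ne0$ on a function $f\in S_{m_\eps,L_\eps}$ on $\R^D$ that is minimized at the origin. Set $v_k:=(u_k-\bar my_k)/\omega$. By \eqref{eq:shift}, the pairs $(y_k,v_k)$, $k<N$, together with $(0,0)$, form an $\F_1$ interpolable set.

Let $x_0^1,\ldots,x_0^n\in\R^D$ be the blocks of $x_0$. Apply Lemma~\ref{lem:compress} with
\begin{align*}
  R=N+1,\qquad W_1=\sum_{i=1}^nx_0^i(x_0^i)^\top,\qquad W_2=y_Ny_N^\top .
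\end{align*}
This gives a matrix $P$ and a function $\tilde g\in\F_{1+\eps}$ on $\R^d$ with $\nabla\tilde g(0)=0$ and $\nabla\tilde g(Py_k)=Pv_k$ for $k<N$. The function $\tilde f:=\frac{\bar m}{2}\|\cdot\|^2+\omega\tilde g$ is in $S_{m,L}$. It is minimized at the origin, and $\nabla\tilde f(Py_k)=Pu_k$.

By the Kronecker structure of \eqref{eq:alg}, the vectors $(I_n\otimes P)x_k$, $Py_k$ and $Pu_k$ form a trajectory of the same algorithm on $\tilde f$. The two trace identities state that $\|(I_n\otimes P)x_0\|=\|x_0\|$ and $\|Py_N\|=\|y_N\|$. Hence $\|y_N\|\le b_d(m,L)\|x_0\|$. It follows that $b_D(m_\eps,L_\eps)\le b_d(m,L)$, and the left side equals $b_*(m_\eps,L_\eps)$ by Theorem~\ref{thm:ls}.
\end{proof}

Thus two solutions of the SDP bracket the performance in dimension $d$. A trajectory that attains the lower bound is a linear image of a worst case trajectory for the smaller class. The proof applies without change when the initial and final errors are other linear functions of the Gram matrix of the trajectory, since only $W_1$ and $W_2$ are affected.

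\subsection{Optimality of the Bound}
\label{ss:sharp}

The second main result shows that both terms in the hypothesis of Theorem~\ref{thm:upper} are necessary, and that the conclusion fails by a large factor well below the threshold.

\begin{theorem}
\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $0<m<L<\infty$, $0<\eps\le1/20$, $d\ge1$ and $N\ge N_0$, where $N_0$ depends only on $L/m$.
\begin{enumerate}
\item[1)] If $d\le cN$ and $\eps\le c\,(d^{-1/2}+Nd^{-5/2})$, then some $N$-step method \eqref{eq:fixed} satisfies
\begin{align*}
  b_d(m,L)<b_*(m_\eps,L_\eps).
\end{align*}
\item[2)] If $d^2+\eps d^{5/2}\le cN$, then some $N$-step method \eqref{eq:fixed} satisfies $b_*(m_\eps,L_\eps)>0$ and
\begin{align*}
  b_d(m,L)\le\exp\left(-\frac{cN}{(d^2+\eps d^{5/2})\log^2(2d)}\right)b_*(m_\eps,L_\eps).
\end{align*}
\end{enumerate}
\end{theorem}
\begin{proof}
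We first show that a $d$-test with at most $N/4$ queries and gap $\Delta\ge1/N$ yields a method with
\begin{align}
  \label{eq:convert}
  b_*(m_\eps,L_\eps)>0,\qquad b_d(m,L)\le e^{-\Delta/2}\,b_*(m_\eps,L_\eps).
\end{align}

The method begins with $T:=\lfloor N/2\rfloor$ steps of gradient descent with stepsize $1/L$. Set $\varrho:=(1-m/L)^T$ and $p:=y_0-y_T$. Write $f=\frac{\bar m}{2}\|\cdot\|^2+\omega g$. The method then runs the test on the input $p$ with the oracles
\begin{align*}
  g_j(z):=g(o_j+z),\qquad o_j:=y_T+j\Lambda p,\qquad j=1,2,\ldots,
\end{align*}
where the scalar $\Lambda$ is fixed below. Each query needs at most two gradients of $f$, since
\begin{align*}
  \nabla g_j(z)-\nabla g_j(0)=\big(\nabla f(o_j+z)-\nabla f(o_j)-\bar mz\big)/\omega .
\end{align*}
Any unused steps evaluate the gradient at $y_T$. The last iterate is $y_N:=y_T+e^\Delta w$, where $w$ is the output of the test. The vector $p$, and hence every vector formed by the test, is a fixed linear combination of gradients of $f$. Thus the method has the form \eqref{eq:fixed}.

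Let $f\in S_{m,L}$ on $\R^d$ be minimized at the origin. Then $\|y_T\|\le\varrho\|y_0\|$, and all oracles are in $\F_{1+\eps}$. Hence $e^\Delta\|w\|\le\|p\|\le(1+\varrho)\|y_0\|$. For every choice of $\Lambda$, this proves
\begin{align}
  \label{eq:lowdim}
  b_d(m,L)\le1+2\varrho .
\end{align}

Next take a sufficiently large dimension and a unit vector $y_0$. Set $y_t:=(1-\bar m/L)^ty_0$ for $t\le T$, so that $p=y_0-y_T\ne0$. Choose oracles $\hat g_j\in\F_1$ for which the test gives $\|w\|\ge\|p\|$. Let $\mathcal{D}_0$ consist of $(0,0)$ and the pairs $(y_t,0)$, $t\le T$. For $j\ge1$, let $\mathcal{D}_j$ consist of the pairs $(y_T+z,\nabla\hat g_j(z))$, where $z$ is zero or a point at which $\hat g_j$ is queried. These sets are $\F_1$ interpolable and do not depend on $\Lambda$. By Lemma~\ref{lem:glue}, we can fix $\Lambda$ so that a single $g\in\F_1$ interpolates all of their translates by $j\Lambda p$.

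The corresponding $f$ lies in $S_{m_\eps,L_\eps}$ and is minimized at the origin. On this function the method generates $y_0,\ldots,y_T$, and it then receives the same answers as the test does from the oracles $\hat g_j$. By Theorem~\ref{thm:ls},
\begin{align}
  \label{eq:highdim}
  b_*(m_\eps,L_\eps)\ge\|y_N\|\ge e^\Delta(1-\varrho)-\varrho\ge e^\Delta(1-2\varrho).
\end{align}
Since $\varrho$ decays exponentially in $N$, we can choose $N_0$ so that $1+2\varrho\le e^{1/(2N)}(1-2\varrho)$ for $N\ge N_0$. Then \eqref{eq:lowdim} and \eqref{eq:highdim} imply \eqref{eq:convert}.

To prove 1), suppose first that $\eps\le1/(500\sqrt d)$. For small $c$, the test in Lemma~\ref{lem:test2} has at most $N/4$ queries. Otherwise $d^{-1/2}<500\eps$, and for $c\le1/1000$ the hypothesis gives $\eps d^{5/2}\le2cN$. Since $d^2\le500\eps d^{5/2}$, the test in Lemma~\ref{lem:test1} then has at most $N/4$ queries for small $c$. In both cases the gap is at least $1/N$ for large $N$, because $d\le N$. Now apply \eqref{eq:convert}.

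To prove 2), connect in series as many copies of the test in Lemma~\ref{lem:test1} as fit within $N/4$ queries. For small $c$, the number of copies is at least one, and at least an absolute constant times $N/(d^2+\eps d^{5/2})$. The gaps add, and \eqref{eq:convert} gives the claim after $c$ is decreased if necessary.
\end{proof}

\subsection{The Critical Dimension}

Fix $0<m<L<\infty$. Let $d_*(N,\eps)$ be the least $d$ such that $b_*(m_\eps,L_\eps)\le b_d(m,L)$ holds for every $N$-step algorithm \eqref{eq:alg}, with any number of states.

\begin{corollary}
\label{cor:critical}
Let $0<\eps\le1/20$ and $N\ge N_0$, and set $\bar d:=\min\{N,\ \eps^{-2}+(N/\eps)^{2/5}\}$. Then
\begin{align*}
  c\,\bar d\le d_*(N,\eps)\le\Gamma\,\bar d\,\log^5N .
\end{align*}
For fixed $\eps$ and all sufficiently large $N$,
\begin{align*}
  c\,(N/\eps)^{2/5}\le d_*(N,\eps)\le\Gamma\,(N/\eps)^{2/5}\log N .
\end{align*}
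\end{corollary}
\begin{proof}
If $d$ is at most a sufficiently small constant times $\bar d$, then part 1) of Theorem~\ref{thm:lower} applies. This proves the lower bounds. Theorem~\ref{thm:upper} applies once $d$ exceeds a sufficiently large constant times $\eps^{-2}\log^5N+(N/\eps)^{2/5}\log N$. Finally, $d_*\le2N+1$. Indeed, restrict $f$ to the span of $y_0,\ldots,y_N,u_0,\ldots,u_{N-1}$, and project the blocks of the state onto this span. This preserves all $y_k$ and $u_k$ and does not increase $\|x_0\|$.
\end{proof}

For fixed $\eps\le1/20$ and $d=\lceil N^a\rceil$, the behavior changes abruptly at $a=2/5$. If $a>2/5$, then $b_*(m_\eps,L_\eps)\le b_d(m,L)$ for every algorithm once $N$ is large. If $0<a<2/5$, then part 2) of Theorem~\ref{thm:lower} gives methods for which $b_*(m_\eps,L_\eps)$ exceeds $b_d(m,L)$ by a factor of at least $\exp(N^{1-5a/2-o(1)})$.

\section{Conclusion}

We have determined, up to logarithmic factors, the dimension in which the SDP of \cite{ls} describes the finite step performance of every linear first-order method to within a given margin in the curvature bounds. For a fixed small margin this dimension grows like $N^{2/5}$. The upper bound follows by preserving the circulation of the gradient on a sparse graph. The lower bound follows from fixed-step methods that test for orthogonality and are insensitive to the margin.

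Several questions remain open. For fixed $\eps$, the bounds in Corollary~\ref{cor:critical} differ by a factor $\log N$, and the constants have not been optimized. The lower bound is proved only for $\eps\le1/20$. The methods that attain it are built for the purpose and store many gradients. It would be useful to know whether a much smaller dimension suffices for time-invariant methods with few states, such as the heavy-ball method.

\end{document}
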